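\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Weak Sharpness and Linear Conditioning Criteria for Normalized Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
In a jointly convex generalized Nash game, the players share one convex constraint set. Sultana and Valecha studied such games when the regularized Nikaido--Isoda function is convex in its first argument. They proved that weak sharpness of the set of normalized equilibria, a linear error bound for the regularized gap function, and linear conditioning are equivalent, and that each makes the proximal point algorithm terminate finitely. We give a short proof of these results under the same hypotheses. First, two gradient inequalities show that the hypotheses force the normalized equilibrium to be unique. The equivalences then follow by letting a point slide along a segment towards it, without differentiating the gap function. Finally, one application of the Cauchy--Schwarz inequality gives finite termination, with a step count that is linear, rather than quadratic, in the initial distance.\par}

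\section{Introduction}

The generalized Nash equilibrium problem (GNEP), which goes back to Arrow--Debreu \cite{AD}, is a non-cooperative game in which the choices open to one player depend on what the others do. Its history and applications are surveyed by Facchinei--Kanzow \cite{FK}.

We work with the jointly convex games of Rosen \cite{Rosen}. There are $N$ players, and player $i$ chooses $x_i\in\mathbb R^{n_i}$. A strategy profile is written $x=(x_{-i},x_i)\in\mathbb R^n$, where $n=\sum_i n_i$. Given $x_{-i}$, player $i$ minimizes a loss $\theta_i(x_{-i},\cdot)$ subject to $(x_{-i},x_i)\in X$, where the closed convex set $X$ is common to all players. Put
\[
F(x)=\big(\nabla_{x_1}\theta_1(x),\dots,\nabla_{x_N}\theta_N(x)\big).
\]
A \emph{normalized Nash equilibrium} (NNE) is a point $x^*\in X$ solving the variational inequality
\begin{equation}\label{VI}
\langle F(x^*),y-x^*\rangle\ge 0\quad\text{for all }y\in X.
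\end{equation}
If each loss is smooth and convex in the player's own variable, every such point is an equilibrium of the game \cite{FFP}.

Finite termination of algorithms is usually derived from linear growth away from the solution set. For optimization this is the weak sharpness of Burke--Ferris \cite{BF}, which Patriksson \cite{Pat} and Marcotte--Zhu \cite{MZ} carried over to variational inequalities. Al-Homidan et al.\ \cite{AAN} later characterized it without gap functions. For equilibrium problems, Moudafi \cite{Mou} introduced conditioned bifunctions, and Nguyen et al.\ \cite{NAQ} related them to weak sharpness. Sultana--Valecha \cite{SV} brought both notions to jointly convex games. Under a convexity hypothesis, they showed that each is equivalent to an error bound for the regularized gap function $V_a$ of von Heusinger--Kanzow \cite{HK}, and they deduced finite termination of the proximal point algorithm.

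The proof in \cite{SV}, the only earlier one known to us, adapts the argument of \cite{MZ}. It uses the differentiability of $V_a$ and the formula for its gradient, a fixed point description of NNE, and Danskin's theorem. It also needs a separating hyperplane along tangent sequences, and the constancy of the gradient of a convex function on its set of minimizers.

In this note we prove Theorems 3.1, 4.1, 5.1 and 5.2 of \cite{SV} without these tools and with no added hypothesis. Our theorems carry the same numbers. The starting point is a fact not used in \cite{SV}: the convexity hypothesis made there implies that $F$ is strongly monotone, so the NNE is unique. The three conditions then become the same linear lower bound on three functions, each of which dominates the previous one. Only one implication remains to be proved. Apart from elementary convex analysis, we quote only the standard existence theorem for strongly monotone variational inequalities. It shows that an NNE exists, which \cite{SV} takes for granted.

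Section \ref{prelim} fixes notation and proves the basic inequalities. Section \ref{sharp} contains the main equivalence, between weak sharpness and the error bound. Section \ref{cond} treats linear conditioning. Section \ref{term} proves finite termination and counts the steps for quadratic games.

\section{Notation and Preliminary Results}\label{prelim}

We write $B$ for the closed Euclidean unit ball, $d(x,S)$ for the distance from $x$ to a set $S$, and $S^\circ=\{v:\langle v,s\rangle\le0\text{ for all }s\in S\}$ for the polar of $S$. For a non-empty closed convex set $S$, the projection onto $S$ is $P_S$. The normal and tangent cones at $x\in S$ are $N_S(x)=(S-x)^\circ$ and $T_S(x)=N_S(x)^\circ$. Since $N_S(x)$ is a closed convex cone, $T_S(x)^\circ=N_S(x)$.

The set of NNE is denoted by $X^*$. Throughout we keep the standing assumptions of \cite{SV}:
\begin{itemize}
\item[(A1)] $X\subseteq\mathbb R^n$ is non-empty, closed and convex;
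\item[(A2)] each $\theta_i:\mathbb R^n\to\mathbb R$ is continuously differentiable, and convex in $x_i$ for fixed $x_{-i}$.
\end{itemize}
Fix $a>0$. The \emph{regularized Nikaido--Isoda function} and the \emph{regularized gap function} \cite{HK} are
\[
\psi_a(x,y)=\sum_{i=1}^N\big[\theta_i(x)-\theta_i(x_{-i},y_i)\big]-\frac a2\|x-y\|^2,
\qquad V_a(x)=\sup_{y\in X}\psi_a(x,y).
\]
The convexity hypothesis of \cite{SV} is
\begin{itemize}
\item[(H)] $\psi_a(\cdot,y)$ is convex on $X$ for every $y\in X$.
\end{itemize}

\begin{lemma}\label{basic}
Suppose (H) holds. Then, for all $x,y\in X$,
\begin{equation}\label{two}
\langle F(y),x-y\rangle\le\psi_a(x,y)\le\langle F(x),x-y\rangle-\frac a2\|x-y\|^2 .
\end{equation}
Consequently, $X^*$ consists of exactly one point $x^*$.
\end{lemma}

\begin{proof}
The right inequality follows by adding the gradient inequalities of the convex functions $\theta_i(x_{-i},\cdot)$ at $x_i$. Next, $\psi_a$ is continuously differentiable on $\mathbb R^n\times\mathbb R^n$ and vanishes on the diagonal. Its partial gradients therefore satisfy $\nabla_1\psi_a(y,y)=-\nabla_2\psi_a(y,y)=F(y)$. So the left inequality is the gradient inequality of the convex function $\psi_a(\cdot,y)$ at $y$.

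The outer terms of \eqref{two} give $\langle F(x)-F(y),x-y\rangle\ge\frac a2\|x-y\|^2$, that is, $F$ is strongly monotone on $X$. A variational inequality with a continuous, strongly monotone map on a non-empty closed convex subset of $\mathbb R^n$ has exactly one solution \cite[Theorem 2.3.3]{FP}.
\end{proof}

By \eqref{two}, $\psi_a(x,y)\to-\infty$ as $\|y\|\to\infty$ in $X$. Hence the supremum defining $V_a(x)$ is finite and attained.

\begin{remark}
Deriving uniqueness from monotonicity of $F$ is Rosen's idea \cite{Rosen}. For general equilibrium problems, uniqueness results under concavity assumptions on the bifunction are given by Bigi--Passacantando \cite{BP}. We claim no novelty for this mechanism, only for its use to shorten the proofs below.
\end{remark}

\section{Weak Sharpness and the Regularized Gap Function}\label{sharp}

Burke--Ferris \cite{BF} described linear growth of a smooth convex function by an inclusion between cones. In \cite{Pat,MZ} this inclusion became the definition of weak sharpness for variational inequalities. The version for games is as follows.

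\begin{definition}[\cite{SV}]
The set $X^*$ is \emph{weakly sharp with constant} $\gamma>0$ if
\begin{equation}\label{WS}
-F(z)+\gamma B\subseteq\bigcap_{x\in X^*}\big[T_X(x)\cap N_{X^*}(x)\big]^\circ\quad\text{for all }z\in X^*.
\end{equation}
It is \emph{weakly sharp} if this holds for some $\gamma>0$.
\end{definition}

\begin{theorem}\label{main}
Suppose (H) holds, and let $\gamma>0$. Then $X^*$ is weakly sharp with constant $\gamma$ if and only if
\begin{equation}\label{EB}
V_a(x)\ge\gamma\,d(x,X^*)\quad\text{for all }x\in X.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{basic}, $X^*=\{x^*\}$. Thus $N_{X^*}(x^*)=\mathbb R^n$, and \eqref{WS} reads $-F(x^*)+\gamma B\subseteq N_X(x^*)$. This says that $\langle\gamma b-F(x^*),x-x^*\rangle\le0$ for all $b\in B$ and $x\in X$. Maximizing over $b$, we see that \eqref{WS} is equivalent to
\begin{equation}\label{S}
\langle F(x^*),x-x^*\rangle\ge\gamma\|x-x^*\|\quad\text{for all }x\in X.
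\end{equation}
By \eqref{two} and the definition of $V_a$,
\begin{equation}\label{chain}
\langle F(x^*),x-x^*\rangle\le\psi_a(x,x^*)\le V_a(x)\quad\text{for all }x\in X,
\end{equation}
so \eqref{S} implies \eqref{EB}.

Conversely, assume \eqref{EB} and fix $x\in X$. For $0<t<1$ put $u_t=x^*+t(x-x^*)\in X$, and let $v_t$ maximize $\psi_a(u_t,\cdot)$ over $X$. Then
\begin{align*}
t\gamma\|x-x^*\|&\le\psi_a(u_t,v_t)&&\text{by \eqref{EB} at }u_t,\\
&\le t\,\psi_a(x,v_t)+(1-t)\,\psi_a(x^*,v_t)&&\text{by (H)},\\
&\le t\,\psi_a(x,v_t)-(1-t)\,\frac a2\|v_t-x^*\|^2&&\text{by \eqref{two} and \eqref{VI}}.
\end{align*}
The left side is non-negative, so $(1-t)\frac a2\|v_t-x^*\|^2\le tV_a(x)$. Hence $v_t\to x^*$ as $t\downarrow0$. Dropping the squared term in the display, dividing by $t$ and letting $t\downarrow0$ gives
\[
\gamma\|x-x^*\|\le\psi_a(x,x^*).
\]
This holds at every point of $X$, in particular at $u_t$. Together with \eqref{two} it yields
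\[
t\gamma\|x-x^*\|\le\psi_a(u_t,x^*)\le t\,\langle F(u_t),x-x^*\rangle .
\]
Divide by $t$ and let $t\downarrow0$. Since $F$ is continuous, we obtain \eqref{S}.
\end{proof}

\begin{remark}
Inequality \eqref{S} is the one-point case of the scalar descriptions of weak sharpness in \cite{MZ} and \cite[Theorem 3.1]{AAN}. The latter is proved by a hyperplane argument, but for one point the definition of the normal cone suffices. Tracking the maximizers $v_t$ is the idea behind Danskin's theorem, and here a single convexity inequality gives both their convergence and the required bound. The last limit is Minty's familiar segment argument.
\end{remark}

\section{Linear Conditioning of the Regularized Nikaido--Isoda Function}\label{cond}

Moudafi \cite{Mou} measures the growth of a bifunction away from the solutions of its equilibrium problem. For $-\psi_a$, these solutions are the points $x\in X$ with $\psi_a(x,\cdot)\le0$ on $X$. They are exactly the NNE, because the variational inequality is the first-order condition for the concave function $\psi_a(x,\cdot)$ to attain its maximum over $X$ at $x$. Accordingly, as in \cite{SV}, we call $\psi_a$ \emph{linearly conditioned with constant} $\gamma>0$ if
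\begin{equation}\label{LC}
\psi_a\big(x,P_{X^*}(x)\big)\ge\gamma\,d(x,X^*)\quad\text{for all }x\in X.
\end{equation}

\begin{theorem}\label{equiv}
Suppose (H) holds, and let $\gamma>0$. Then $X^*$ is weakly sharp with constant $\gamma$ if and only if $\psi_a$ is linearly conditioned with constant $\gamma$.
\end{theorem}

\begin{proof}
Since $P_{X^*}(x)=x^*$, the inequalities \eqref{chain} give \eqref{S} $\Rightarrow$ \eqref{LC} $\Rightarrow$ \eqref{EB}. We have just shown that both \eqref{S} and \eqref{EB} are equivalent to \eqref{WS}.
\end{proof}

\section{Finite Termination of the Proximal Point Algorithm}\label{term}

Given $x^0\in X$ and parameters $r_k>0$, the proximal point algorithm \cite{FA,Mou} chooses $x^{k+1}\in X$ so that
\begin{equation}\label{PPA}
r_k\,\psi_a(x^{k+1},z)\le\langle z-x^{k+1},x^{k+1}-x^k\rangle\quad\text{for all }z\in X.
\end{equation}
In \cite{SV} it is assumed that $\liminf_k r_k>0$. The weaker condition $\sum_k r_k=\infty$ is enough.

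\begin{theorem}\label{finite}
Suppose (H) holds, and that $X^*$ is weakly sharp or $\psi_a$ is linearly conditioned, with constant $\gamma$. Then every sequence satisfying \eqref{PPA} has $x^k\in X^*$ whenever
\[
\gamma\,(r_0+\dots+r_{k-1})\ge d(x^0,X^*).
\]
In particular, if $\sum_k r_k=\infty$, then $x^k\in X^*$ for all large $k$.
\end{theorem}

\begin{proof}
By Theorem \ref{equiv}, \eqref{LC} holds in either case. Put $d_k=\|x^k-x^*\|$. By \eqref{LC}, \eqref{PPA} with $z=x^*$, and the Cauchy--Schwarz inequality,
\[
\gamma r_k d_{k+1}\le r_k\,\psi_a(x^{k+1},x^*)\le\langle x^{k+1}-x^*,x^k-x^*\rangle-d_{k+1}^2\le d_{k+1}(d_k-d_{k+1}).
\]
So either $d_{k+1}=0$ or $d_{k+1}\le d_k-\gamma r_k$. By induction,
\[
d_k\le\max\{0,\ d_0-\gamma(r_0+\dots+r_{k-1})\}.\qedhere
\]
\end{proof}

\begin{remark}
Finite termination of the proximal method at a sharp solution of a monotone problem goes back to Rockafellar \cite[Theorem 3]{Roc}. The decrease of the distance by $\gamma r_k$ per step is known for convex minimization with a sharp minimum; see Bertsekas \cite[Section 5.1]{Ber}. We have used that idea in place of the summation of squared step lengths in \cite{AAN,SV}.
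\end{remark}

\subsection{Application to Quadratic Games}

For quadratic losses, (H) can be read off from a Hessian, and Theorem \ref{finite} gives an explicit number of steps.

\begin{theorem}
Let $X$ satisfy (A1), and let
\[
\theta_i(x)=\frac12x_i^TA_{ii}x_i+\sum_{l\ne i}x_l^TA_{li}x_i,\qquad i=1,\dots,N,
\]
where $A_{li}\in\mathbb R^{n_l\times n_i}$ and each $A_{ii}$ is symmetric. Let $C$ be the block matrix with $C_{ii}=\frac12A_{ii}$ and $C_{li}=A_{li}$ for $l\neq i$. Suppose that the least eigenvalue $\delta$ of $C+C^T$ is positive, that $0<a\le\delta$, and that $0<1/r_k\le\epsilon$ for all $k$. If $X^*$ is weakly sharp with constant $\gamma$, then every sequence satisfying \eqref{PPA} has $x^k\in X^*$ for all $k\ge k_0+1$, where
\[
k_0=\left\lfloor\frac{\epsilon\,d(x^0,X^*)}{\gamma}\right\rfloor .
\]
In particular, $k_0\le\epsilon^2d(x^0,X^*)^2/\gamma^2$, which is the estimate of \cite{SV}.
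\end{theorem}

\begin{proof}
The $A_{ii}$ are the diagonal blocks of $C+C^T$, so they are positive definite and (A2) holds. We have $\sum_i\theta_i(x)=x^TCx$, and each $\theta_i(x_{-i},y_i)$ is affine in $x$. Hence $\psi_a(\cdot,y)$ has the positive semidefinite Hessian $C+C^T-aI$, and (H) holds. For $k\ge k_0+1$,
\[
\gamma(r_0+\dots+r_{k-1})\ge\gamma k/\epsilon>d(x^0,X^*),
\]
so $x^k\in X^*$ by Theorem \ref{finite}. The last assertion follows because $k_0\le k_0^2$ for a non-negative integer $k_0$.
\end{proof}

\end{document}
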